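# NP-divergence decides the sufficiency of finite-dimensional quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NP-divergence between two probability measures is the total variation distance between $P\otimes Q$ and $Q\otimes P$. It equals twice the area of the Neyman-Pearson tradeoff region, and for that reason a statistic preserves it if and only if the statistic is sufficient. This paper asks whether those two facts hold for density matrices. The first does not: $\|\rho\otimes\sigma-\sigma\otimes\rho\|_1$ can be smaller or larger than twice the area. The second does: for arbitrary states on a finite-dimensional Hilbert space, a channel can be reversed on $\{\rho,\sigma\}$ if and only if it preserves that single trace norm. Thus, one binary test on two systems replaces the continuum of tests in the known testing criteria for quantum sufficiency. Among Bayesian two-action problems on two systems, each prepared in $\rho$ or $\sigma$, this is essentially the only one with that property. Moreover, the partial traces of its optimal test generate the minimal sufficient algebra.

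**Keywords:** NP-divergence; sufficient statistics; quantum channels; hypothesis testing; trace distance; Petz recovery map; operator systems

**Mathematics Subject Classification:** 62B05, 62B15, 81P45, 81P47, 94A17

## 1. Introduction

Fisher's sufficient statistics [1] and the hypothesis tests of Neyman and Pearson [2] were tied together by Pfanzagl [3]: a statistic is sufficient for two probability measures if and only if it leaves the whole tradeoff between the two error probabilities unchanged. Recently, Verdú [4] reduced that continuum of conditions to one. His *NP-divergence*,
$$S(P\|Q)=|P\otimes Q-Q\otimes P|,$$
determines the least probability of error in guessing the order of two observations, one drawn from $P$ and the other from $Q$. The area of the region $\mathcal C(P,Q)$ of achievable error probabilities satisfies [4, Theorem 21(e)]
$$S(P\|Q)=2\,|\mathcal C(P,Q)|. \tag{1.1}$$
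Earlier forms of (1.1) are due to Torgersen [5], as reported in [6], and to Chen et al. [7]. Processing can only shrink the region, and nested compact convex sets of the same positive area coincide. Therefore, a statistic is sufficient if and only if it preserves the NP-divergence [4, Theorem 18(n)].

The quantum theory of sufficiency began with Petz [8,9], who showed that a channel can be reversed on two states if and only if it preserves their relative entropy, provided that it is finite. Many other divergences serve the same purpose [10], although the trace distance and the maximal $f$-divergences do not [11]. A criterion in terms of error probabilities took longer to find. Jenčová [12,13] first obtained one that involves all priors and all numbers of copies. Using Frenkel's integral formula [14], she then proved the quantum version of Pfanzagl's theorem [15]: a channel is sufficient if and only if it preserves $\|\rho-s\sigma\|_1$ for every $s\ge0$. That theorem has been extended to positive maps by van Luijk and Wilming [16], and to von Neumann algebras by Hiai, Mosonyi and Tomamichel [17]. It is also shown in [16] that the family of all Neyman-Pearson tests generates the minimal sufficient algebra. All of these testing criteria use infinitely many tests.

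Does Verdú's single test suffice for quantum states? The main result of this paper is that, in finite dimensions, it does:
$$\|\Phi(\rho)\otimes\Phi(\sigma)-\Phi(\sigma)\otimes\Phi(\rho)\|_1=\|\rho\otimes\sigma-\sigma\otimes\rho\|_1$$
if and only if the channel $\Phi$ is sufficient for $\{\rho,\sigma\}$. No assumptions are placed on the supports or the spectra of the states. As far as we know, this is the first criterion for quantum sufficiency that uses finitely many binary tests. The classical argument is unavailable, since we show that (1.1) fails in both directions. The proof is algebraic, and uses neither relative entropy nor an integral representation.

The paper is arranged in consecutively numbered items. Section 2 collects notation and standard facts. Section 3 defines the quantum NP-divergence and gives its elementary properties.

Section 4 contains the main argument. It identifies the largest operator system that does not couple the positive and negative spectral subspaces of $\rho\otimes\sigma-\sigma\otimes\rho$.

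Section 5 proves the sufficiency criterion and some consequences. It also shows that no finite collection of other two-action problems on two systems can take its place.

Section 6 shows that neither side of (1.1) dominates the other for quantum states. Section 7 summarizes the results and their limitations.

## 2. Preliminaries

**1.** All Hilbert spaces are complex and finite-dimensional. A *state* is a positive semidefinite operator of unit trace. A Hermitian operator $X$ has positive and negative parts $X_\pm$, and $\|X\|_1=\operatorname{tr}X_++\operatorname{tr}X_-$. If $X,Y\ge0$, then
$$\|X-Y\|_1\le \operatorname{tr}X+\operatorname{tr}Y, \tag{2.1}$$
with equality if and only if $X$ and $Y$ have orthogonal ranges.

**2.** A *channel* from $\mathcal H$ to $\mathcal K$ is a map $\Phi(X)=\sum_jV_jXV_j^*$, where the Kraus operators $V_j\colon\mathcal H\to\mathcal K$ satisfy $\sum_jV_j^*V_j=I$. An *operator system* is a linear space of operators that contains $I$ and is closed under adjoints. Following [18], we associate with $\Phi$ the operator system
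$$\mathcal S_\Phi=\operatorname{span}\{V_j^*V_k\}.$$

**3.** A channel $\Phi$ is *sufficient* for a set of states if there is a channel $\mathcal R$ such that $\mathcal R\circ\Phi$ fixes each of them. If $\rho>0$ and $\hat\rho=\Phi(\rho)>0$, the *Petz map* [9] is the channel $\mathcal R_\rho$ with Kraus operators $\rho^{1/2}V_j^*\hat\rho^{-1/2}$. It satisfies $\mathcal R_\rho(\hat\rho)=\rho$.

**4.** For states $\rho,\sigma>0$, let $\mathcal N$ be the $*$-algebra generated by $\{\sigma^{it}\rho^{-it}:t\in\mathbb R\}$. This is the *minimal sufficient algebra* [8,19], which underlies the Koashi-Imoto decomposition [20]. Its commutant is
$$\mathcal N'=\operatorname{span}\{a:\ \rho a=\lambda a\rho\ \text{ and }\ \sigma a=\lambda a\sigma\ \text{ for some }\lambda>0\}. \tag{2.2}$$
Indeed, $a\in\mathcal N'$ if and only if $\rho^{it}a\rho^{-it}=\sigma^{it}a\sigma^{-it}$ for all $t$. Both sides are finite sums of the form $\sum_\lambda\lambda^{it}a_\lambda$, and (2.2) follows by comparing coefficients.

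**5.** Let $\mathcal A$ be a unital algebra of operators on $\mathcal H$ that is closed under the adjoint operation of *some* inner product. A subspace invariant under the commutant $\mathcal A'$ is called a *submodule*. The double commutant theorem, $\mathcal A''=\mathcal A$, has the following standard consequences.

- A subspace is a submodule if and only if its orthogonal projection, for that inner product, belongs to $\mathcal A$.
- Every submodule has a complementary submodule, and $\mathcal H$ is a direct sum of minimal nonzero submodules.
- The idempotents of any direct sum decomposition of $\mathcal H$ into submodules belong to $\mathcal A$.
- Elements of $\mathcal A$ map submodules to submodules.

**6.** The *tradeoff region* of two states (e.g., [21]) is the compact convex set
$$\mathcal C(\rho,\sigma)=\{(\operatorname{tr}\sigma T,\ 1-\operatorname{tr}\rho T):0\le T\le I\}.$$
Its area is denoted by $|\mathcal C(\rho,\sigma)|$. If the states are equally likely, the least probability of error is $\frac12-\frac14\|\rho-\sigma\|_1$ [22].

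## 3. Quantum NP-divergence

**7. Definition 1.** *The NP-divergence between the states $\rho$ and $\sigma$ is*
$$S(\rho\|\sigma)=\|\rho\otimes\sigma-\sigma\otimes\rho\|_1.$$

Suppose that we receive one system in each state, with both orders equally likely. The best joint measurement guesses the order wrongly with probability $\frac12-\frac14S(\rho\|\sigma)$. For commuting states, Definition 1 reduces to that of [4].

**8.** The following properties carry over routinely from the classical case.

**Theorem 1.**

*(a) For every channel, $S(\Phi(\rho)\|\Phi(\sigma))\le S(\rho\|\sigma)$.*

*(b) If $\rho_\alpha=(1-\alpha)\rho+\alpha\sigma$, then*
$$\rho_\alpha\otimes\rho_\beta-\rho_\beta\otimes\rho_\alpha=(\beta-\alpha)(\rho\otimes\sigma-\sigma\otimes\rho). \tag{3.1}$$

*(c) If $\operatorname{tr}\rho\sigma>0$, then*
$$1-\tfrac12S(\rho^{\otimes n}\|\sigma^{\otimes n})=\big(\operatorname{tr}\rho^{1/2}\sigma^{1/2}\big)^{2n}\,e^{o(n)}.$$

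*Proof.*

- (a) $\Longleftarrow$ $\Phi\otimes\Phi$ contracts the trace norm.
- (b) $\Longleftarrow$ bilinearity and antisymmetry.
- (c) Let $Q_s=\operatorname{tr}\rho^s\sigma^{1-s}$. By the quantum Chernoff theorem [23,24], applied to $\rho\otimes\sigma$ and $\sigma\otimes\rho$, the left side is $(\inf_{0<s<1}Q_sQ_{1-s})^ne^{o(n)}$. Since $\log Q_s$ is convex, the infimum is attained at $s=\frac12$. □

**9.** *Reduction to positive definite states.* Restrict the input space to the range of $\rho+\sigma$ and the output space to the range of $\Phi(\rho+\sigma)$. Then, replace $(\rho,\sigma)$ by $(\rho_{1/3},\rho_{2/3})$. The new input and output states are positive definite. Sufficiency is unaffected, because it depends only on the linear span of the states, and a recovery channel defined on a subspace can be extended to the whole space. By (3.1), equality in Theorem 1(a) is also unaffected.

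## 4. Inert operator systems

Throughout this section, $\rho$ and $\sigma$ are positive definite states on $\mathcal H$.

**10.** Let
$$M=\rho\otimes\sigma-\sigma\otimes\rho.$$
Denote the ranges of $M_\pm$ by $E_\pm$, and their orthogonal projections by $\Pi_\pm$. The range of $M$ is $E=E_+\oplus E_-$. Interchanging the two tensor factors changes the sign of $M$, so it interchanges $E_+$ and $E_-$.

**11. Definition 2.** *An operator system $\mathcal S$ on $\mathcal H$ is* inert *if*
$$\Pi_-(x\otimes y)\Pi_+=0\qquad\text{for all }x,y\in\mathcal S. \tag{4.1}$$

Taking adjoints, we also have $\Pi_+(x\otimes y)\Pi_-=0$.

**Lemma 1.** *A channel $\Phi$ preserves $S(\rho\|\sigma)$ if and only if $\mathcal S_\Phi$ is inert.*

*Proof.* The operators $(\Phi\otimes\Phi)(M_\pm)$ are positive semidefinite, and their traces add up to $\|M\|_1$. By (2.1), the NP-divergence is preserved if and only if their ranges are orthogonal. Those ranges are spanned by the subspaces $(V_j\otimes V_l)E_\pm$. Hence, orthogonality means that $\Pi_-(V_j^*V_k\otimes V_l^*V_m)\Pi_+=0$ for all indices. □

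**12.** The operator $M$ is always singular, since it annihilates $w\otimes w$ whenever $\sigma w$ is proportional to $\rho w$. Thus, (4.1) does not say that $x\otimes y$ leaves $E_\pm$ invariant, as part of the image may lie in $\ker M$. In particular, it is not apparent that an inert system generates an inert algebra. Lemmas 3 and 4 overcome this difficulty.

**13.** Besides the given inner product $\langle\cdot,\cdot\rangle$, we use
$$\langle u,v\rangle_\rho=\langle u,\rho^{-1}v\rangle,$$
whose adjoint operation is $a^\sharp=\rho a^*\rho^{-1}$. Norms, orthogonality and positivity refer to the given inner product unless $\rho$ is indicated. The likelihood ratio $L=\sigma\rho^{-1}$ satisfies $L^\sharp=L$. Define the unital algebra
$$\mathcal A=\{a:\ aL=La,\ \ (a\otimes I)E_+\subset E_+,\ \ (a\otimes I)E_-\subset E_-\}.$$
By interchanging the factors, we obtain
$$(a\otimes b)E_\pm\subset E_\pm,\qquad a,b\in\mathcal A. \tag{4.2}$$

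On $E$, where $M$ is invertible, define the nondegenerate Hermitian form
$$[u,v]=\langle u,M^{-1}v\rangle.$$
For this form, $E_+$ and $E_-$ are orthogonal complements of each other.

**Lemma 2.** *If $a$ commutes with $L$, then so does $a^\sharp$. The operators $a\otimes I$ and $a^\sharp\otimes I$ then leave $E$ invariant, and are adjoints of each other for $[\cdot,\cdot]$. Consequently, $\mathcal A$ is closed under $\sharp$.*

*Proof.* The first claim follows from $L^\sharp=L$. We have $a^\sharp\rho=\rho a^*$ and $a^\sharp\sigma=a^\sharp L\rho=La^\sharp\rho=\sigma a^*$. Therefore,
$$(a^\sharp\otimes I)M=M(a^*\otimes I). \tag{4.3}$$
This shows that $a^\sharp\otimes I$ leaves $E$ invariant. So does $a\otimes I$, because $a^{\sharp\sharp}=a$. For $u\in\mathcal H\otimes\mathcal H$ and $v\in E$, we have $[Mu,v]=\langle u,v\rangle$. Then, (4.3) gives
$$[(a^\sharp\otimes I)Mu,\,v]=\langle(a^*\otimes I)u,\,v\rangle=[Mu,\,(a\otimes I)v].$$
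Finally, if an operator leaves $E_\mp$ invariant, its adjoint for $[\cdot,\cdot]$ leaves the orthogonal complement $E_\pm$ invariant. □

From now on, *submodule* refers to Item 5 with this algebra $\mathcal A$ and the inner product $\langle\cdot,\cdot\rangle_\rho$.

**14.** The next lemma is where we use that the same operator may act on both factors in (4.1).

**Lemma 3.** *If $g\ge0$ belongs to an inert operator system, then $Z=\ker g$ is a submodule.*

*Proof.* Let $p$ be the $\rho$-orthogonal projection onto $Z$. We must show that $p\in\mathcal A$.

*(i) $p$ commutes with $L$.* Diagonalize simultaneously the Hermitian forms of $\rho$ and $\sigma$ restricted to $Z^\perp$. This gives a basis of $Z^\perp$, each of whose vectors $w$ satisfies
$$z:=(\sigma-r\rho)w\in Z$$
for some real $r$. Fix such a vector, and let $u=w\otimes w$ and $G=g\otimes g$. Then,
$$Mu=\rho w\otimes z-z\otimes\rho w. \tag{4.4}$$
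Since $gz=0$, we get $GMu=0$, that is, $GM_+u=GM_-u$. Inertness yields
$$\langle M_+u,\,GM_+u\rangle=\langle M_+u,\,GM_-u\rangle=0.$$
As $G\ge0$, it follows that $GM_+u=GM_-u=0$.

The vector $w$ lies in the range of $g$, so $u=Gv$ for some $v$. Hence,
$$\langle u,M_\pm u\rangle=\langle v,GM_\pm u\rangle=0.$$
As $M_\pm\ge0$, we conclude that $M_\pm u=0$, so (4.4) vanishes. Contracting its first factor with $w$, and using $w\perp z$, gives $\langle w,\rho w\rangle z=0$.

Thus $z=0$, which means that $L^*w=\rho^{-1}\sigma w=rw$. Therefore, $Z^\perp$ is invariant under $L^*$, and $Z$ is invariant under $L$. Since $L^\sharp=L$, the projection $p$ commutes with $L$.

*(ii) $p\otimes I$ leaves $E_\pm$ invariant.* By (i) and Lemma 2, $p\otimes I$ restricts to an idempotent on $E$ that is self-adjoint for $[\cdot,\cdot]$. Its range is
$$\mathcal V=E\cap\ker(g\otimes I),$$
and its kernel is the $[\cdot,\cdot]$-orthogonal complement of $\mathcal V$. If $v\in\mathcal V$ and $v_\pm=\Pi_\pm v$, inertness gives
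$$0=\langle v,(g\otimes I)v\rangle=\langle v_+,(g\otimes I)v_+\rangle+\langle v_-,(g\otimes I)v_-\rangle.$$
Both terms are nonnegative, so $v_\pm\in\mathcal V$. Hence, $\mathcal V$ is invariant under $\Pi_\pm$. So is its $[\cdot,\cdot]$-orthogonal complement, because $\Pi_\pm$ are self-adjoint for that form. It follows that $p\otimes I$ commutes with $\Pi_\pm$ on $E$. □

**15. Lemma 4.** *If $\mathcal S$ is inert, then $a^*xb\in\mathcal A$ for all $x\in\mathcal S$ and $a,b\in\mathcal A$.*

*Proof.* Let $\widetilde{\mathcal S}$ be the span of those operators. It is an operator system, and it is inert because of (4.2). It is also closed under $x\mapsto a^*xb$ for $a,b\in\mathcal A$.

Fix $x\in\widetilde{\mathcal S}$ and minimal nonzero submodules $U,W$. Let $P_U$ be the orthogonal projection onto $U$ for the *given* inner product. We claim that
$$\gamma=P_U\,x|_W\colon W\to U$$
intertwines the actions of $\mathcal A'$ on $W$ and $U$.

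*Case $U=W$.* By linearity, we may assume that $x$ is Hermitian. Let $c$ be the smallest eigenvalue of $\gamma$, and let $e\in\mathcal A$ be an idempotent with range $U$. The operator
$$g=e^*(x-cI)e+(I-e)^*(I-e)\in\widetilde{\mathcal S}$$
satisfies
$$\langle v,gv\rangle=\langle ev,(\gamma-c)ev\rangle+\|v-ev\|^2\ge0.$$
Its kernel is $\ker(\gamma-c)$, a nonzero subspace of $U$. By Lemma 3 and minimality, that kernel is $U$. Thus, $\gamma$ is a scalar.

*Case $U\ne W$.* Minimality gives $U\cap W=\{0\}$. Choose a submodule $Y$ with $\mathcal H=U\oplus W\oplus Y$, and let $e,f,h\in\mathcal A$ be the corresponding idempotents. If $\gamma=0$, there is nothing to prove. Otherwise, scale $x$ so that $\gamma$ has operator norm one, and set
$$g=e^*e+f^*f+h^*h-e^*xf-f^*x^*e\in\widetilde{\mathcal S}.$$
For $v=u+w+y$, with components in $U$, $W$ and $Y$,
$$\langle v,gv\rangle=\|u-\gamma w\|^2+\big(\|w\|^2-\|\gamma w\|^2\big)+\|y\|^2\ge0.$$
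Therefore,
$$\ker g=\{w+\gamma w:w\in W_1\},\qquad W_1=\ker(I_W-\gamma^*\gamma)\ne\{0\}.$$
By Lemma 3, $\ker g$ is a submodule. So is $W_1=f(\ker g)$, and hence $W_1=W$. The whole graph of $\gamma$ is therefore invariant under $\mathcal A'$, which proves the claim.

Since the minimal submodules $W$ span $\mathcal H$, the claim shows that $P_Ux\in\mathcal A''=\mathcal A$. Decompose $\mathcal H=\bigoplus_iU_i$ into minimal submodules, and let $R=\sum_iP_{U_i}$, which is positive definite. Then, $Rx\in\mathcal A$ for every $x\in\widetilde{\mathcal S}$. Taking $x=I$ gives $R\in\mathcal A$, and hence $R^{-1}\in\mathcal A$. We conclude that $\widetilde{\mathcal S}\subset\mathcal A$. □

**16. Theorem 2.** *Let $\rho,\sigma>0$. Then, $\mathcal A=\mathcal N'$, and an operator system is inert if and only if it is contained in $\mathcal N'$. Furthermore, $a\otimes I$ commutes with $\Pi_+$ and $\Pi_-$ for every $a\in\mathcal N'$.*

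*Proof.* Lemma 4, applied to the inert system $\mathbb CI$, shows that $\mathcal A$ is closed under $*$. By Lemma 2, it is also closed under $\sharp$. Thus, for $a\in\mathcal A$,
$$\rho a\rho^{-1}=(a^*)^\sharp\in\mathcal A,\qquad \sigma a\sigma^{-1}=L(\rho a\rho^{-1})L^{-1}=\rho a\rho^{-1}. \tag{4.5}$$
The map $a\mapsto\rho a\rho^{-1}$ is diagonalizable with positive eigenvalues, so its invariant subspace $\mathcal A$ is spanned by eigenvectors. Then, (4.5) and (2.2) give $\mathcal A\subset\mathcal N'$.

Conversely, suppose that $\rho a=\lambda a\rho$ and $\sigma a=\lambda a\sigma$ with $\lambda>0$. Then, $aL=La$ and
$$M(a\otimes I)=\lambda(a\otimes I)M.$$
Hence, $a\otimes I$ leaves each of $E_+$, $E_-$ and $\ker M$ invariant. This proves $\mathcal N'\subset\mathcal A$, as well as the last assertion.

Finally, every inert system lies in $\mathcal A$ by Lemma 4, and every operator system in $\mathcal A$ is inert by (4.2). □

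## 5. Sufficient channels

**17. Theorem 3.** *Let $\rho$ and $\sigma$ be arbitrary states, and let $\Phi$ be a channel, all on finite-dimensional spaces. Then, $\Phi$ is sufficient for $\{\rho,\sigma\}$ if and only if*
$$S(\Phi(\rho)\|\Phi(\sigma))=S(\rho\|\sigma). \tag{5.1}$$

*Proof.* If $\Phi$ is sufficient, apply Theorem 1(a) to $\Phi$ and to the recovery channel.

Conversely, assume (5.1). By Item 9, we may take $\rho$, $\sigma$ and $\hat\rho=\Phi(\rho)$ to be positive definite. Lemma 1 and Theorem 2 give $V_j^*V_k\in\mathcal A$ for all $j,k$. This is the correctability condition of operator algebra error correction [25], and we verify recovery directly.

For real $z$, the spectral decompositions of $\rho$ and $\hat\rho$ give
$$K_{jk}(z):=\rho^{-z}V_j^*\hat\rho^{\,z}V_k=\sum_\lambda\lambda^zc_\lambda, \tag{5.2}$$
where the sum is over finitely many distinct $\lambda>0$, and the operators $c_\lambda$ do not depend on $z$. If $n\ge0$ is an integer, substituting $\hat\rho=\sum_lV_l\rho V_l^*$ expresses $K_{jk}(n)$ as a sum of terms
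$$\rho^{-n}a_0\,\rho\,a_1\cdots\rho\,a_n=(\rho^{-n}a_0\rho^n)(\rho^{-(n-1)}a_1\rho^{n-1})\cdots a_n,\qquad a_i\in\mathcal A.$$
Conjugation by $\rho$ maps $\mathcal A$ onto itself by (4.5), so $K_{jk}(n)\in\mathcal A$. Inverting a Vandermonde matrix, we see that every $c_\lambda$ in (5.2) belongs to $\mathcal A$.

In particular, the operators $K_{jk}=K_{jk}(-\frac12)$ commute with $L$. They are the Kraus operators of $\mathcal R_\rho\circ\Phi$, which fixes $\rho$. Therefore,
$$\mathcal R_\rho(\Phi(\sigma))=\sum_{j,k}K_{jk}\,L\rho\,K_{jk}^*=L\,\mathcal R_\rho(\Phi(\rho))=L\rho=\sigma.\qquad\square$$

**18.** *Example.* The channel must act on both systems. If $P\ne Q$ are distributions on two letters, then $S(P\|Q)=|P-Q|$ [4, Item 57]. Hence, discarding just one of the two observations does not increase the probability of error.

**19.** Theorem 3 extends to models with any number of states.

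**Corollary 1.** *Let $\mathscr P$ be a set of states on a finite-dimensional space. Let $\omega$ be a convex combination of its members whose range contains all of their ranges. A channel is sufficient for $\mathscr P$ if and only if it preserves $S(\rho\|\omega)$ for every $\rho\in\mathscr P$.*

*Proof.* A channel that recovers $\mathscr P$ also recovers $\omega$, which gives necessity. For the converse, restrict to the ranges of $\omega$ and $\Phi(\omega)$. By (3.1), the proof of Theorem 3 applies to the positive definite pair $(\omega,\frac12\omega+\frac12\rho)$. It shows that the same channel $\mathcal R_\omega$ recovers every $\rho\in\mathscr P$. □

**20.** Repeating one measurement on the two systems can be optimal only in the commuting case.

**Corollary 2.** *There is a measurement with finitely many outcomes whose outcome distributions $P,Q$ under $\rho,\sigma$ satisfy $S(P\|Q)=S(\rho\|\sigma)$ if and only if $\rho\sigma=\sigma\rho$.*

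*Proof.* If the states commute, measure in a common eigenbasis. Conversely, make the reduction in Item 9, which does not affect commutativity. If the measurement has effects $g_j$, the operator system of its channel contains $|v\rangle\langle v|$ for every $v$ in the range of any $g_j$. These operators commute with $L$ by Lemma 1 and Theorem 2. Since $L$ has real eigenvalues, it follows that $Lv=L^*v$. Such vectors span $\mathcal H$, so $\sigma\rho^{-1}=\rho^{-1}\sigma$. □

**21.** By [16, Theorem C], the minimal sufficient algebra is generated by the Neyman-Pearson tests for all thresholds. One test on two systems does the same.

**Corollary 3.** *Let $\rho,\sigma>0$, and let $\Sigma=\Pi_+-\Pi_-$ be the sign of $\rho\otimes\sigma-\sigma\otimes\rho$. Then, $\mathcal N$ is the unital algebra generated by the partial traces $\operatorname{tr}_2[(I\otimes y)\Sigma]$, where $y$ ranges over all operators on $\mathcal H$.*

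*Proof.* The set of those partial traces is closed under adjoints. Its commutant is the $*$-algebra
$$\mathcal D=\{x:\ (x\otimes I)\Sigma=\Sigma(x\otimes I)\}.$$
If $x,y\in\mathcal D$, then $x\otimes y$ commutes with $\Sigma$, by Item 10. Hence, $\mathcal D$ is inert. Theorem 2 gives both $\mathcal D\subset\mathcal N'$ and $\mathcal N'\subset\mathcal D$. The result follows by taking commutants. □

Singular pairs are covered by the reduction in Item 9, which leaves $\Sigma$ unchanged.

**22.** Theorem 3 is stable in each fixed dimension. Given $\mathcal H$ and $\mathcal K$, there are $c,\kappa>0$ such that, for all $\rho$, $\sigma$ and $\Phi$,
$$\min_{\mathcal R}\big\{\|\mathcal R\Phi(\rho)-\rho\|_1+\|\mathcal R\Phi(\sigma)-\sigma\|_1\big\}\le c\,\big(S(\rho\|\sigma)-S(\Phi(\rho)\|\Phi(\sigma))\big)^\kappa.$$
Indeed, the recovery error and the loss of NP-divergence are continuous semialgebraic functions on the compact semialgebraic set of triples $(\rho,\sigma,\Phi)$. They have the same zeros, so the Łojasiewicz inequality [26, Corollary 2.6.7] applies. The constants obtained in this way depend on the dimensions and are not explicit.

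**23.** Could a different test serve the same purpose? Consider any Bayesian problem with two actions and the four hypotheses $\rho_i\otimes\rho_j$, where $i,j\in\{0,1\}$. Its least risk is a constant minus one half of
$$S_C(\rho_0,\rho_1)=\Big\|\sum_{i,j}c_{ij}\,\rho_i\otimes\rho_j\Big\|_1,$$
where $c_{ij}$ is the prior probability of the hypothesis times the difference between its two losses. This family includes the one-copy norms $\|\rho_0-s\rho_1\|_1$, the two-copy distance $\|\rho_0^{\otimes2}-\rho_1^{\otimes2}\|_1$, and the ordering problem with unequal priors. The antisymmetric matrices $C=(c_{ij})$ give the multiples of the NP-divergence.

**Theorem 4.** *Fix real $2\times2$ matrices $C_1,\dots,C_m$. Preservation of $S_{C_1},\dots,S_{C_m}$ implies sufficiency, for all finite-dimensional pairs and channels, if and only if some $C_k$ is nonzero and antisymmetric.*

*Proof.* One direction is Theorem 3. For the other, discard any zero matrices, and suppose that none of the rest is antisymmetric. Let
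$$c_k(r,s)=\sum_{i,j}(C_k)_{ij}\,r^is^j.$$
None of the polynomials $c_k(r,r)$ vanishes identically. Hence, we can choose $0<r<1<s$ so that no $c_k$ vanishes at any point of $\{r,s\}^2$. Define $\lambda\in(0,1)$ by $\lambda r+(1-\lambda)s=1$, and consider the diagonal states
$$P_0=\big[\tfrac\lambda2\quad\tfrac\lambda2\quad1-\lambda\big],\qquad P_1=\big[\tfrac\lambda2(r-\epsilon)\quad\tfrac\lambda2(r+\epsilon)\quad(1-\lambda)s\big].$$
Let the channel merge the first two letters. For small $\epsilon>0$, it adds together only entries of $\sum_{i,j}(C_k)_{ij}P_i\otimes P_j$ that have the same sign. Thus, it preserves every $S_{C_k}$. It is not sufficient, because merging letters with different likelihood ratios strictly decreases relative entropy. □

## 6. Hypothesis testing

Jenčová's theorem [15] implies that a channel preserving the area $|\mathcal C(\rho,\sigma)|$ is sufficient. If (1.1) held for quantum states, Theorem 3 would follow from that fact. This section shows that (1.1) does not survive even as an inequality.

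**24. Theorem 5.**

*(a) There are qubit states with $S(\rho\|\sigma)<2|\mathcal C(\rho,\sigma)|$.*

*(b) There are positive definite states, both block diagonal with finitely many $2\times2$ blocks, with $S(\rho\|\sigma)>2|\mathcal C(\rho,\sigma)|$.*

*Proof of (a).* Take the pure states with vectors $|0\rangle$ and $(|0\rangle+|1\rangle)/\sqrt2$. The vectors of $\rho\otimes\sigma$ and $\sigma\otimes\rho$ have inner product $\frac12$, so $S(\rho\|\sigma)=\sqrt3$. The error pairs of the rank-one projections fill the disk inscribed in the unit square. The region is the convex hull of that disk and the corners $(0,1)$ and $(1,0)$. Therefore, $2|\mathcal C(\rho,\sigma)|=1+\frac\pi4>\sqrt3$. □

The rest of the section proves (b).

**25.** A *pencil* is a pair $(A,B)$ of Hermitian operators with $A>0$. The function $u\mapsto\|B-uA\|_1$ is convex, and equals $|\operatorname{tr}B-u\operatorname{tr}A|$ for large $|u|$. Thus, half of its second derivative is a compactly supported positive measure $\nu$, of mass $\operatorname{tr}A$ and first moment $\operatorname{tr}B$, such that
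$$\|B-uA\|_1=\int|r-u|\,\mathrm d\nu(r). \tag{6.1}$$
For states, this is the layer cake measure of [27]. Its relation to the tracial joint spectral measure of [28] is described in [29].

If $(A,B)=(\rho,\sigma)$ are states, let $P=\nu$ and $\mathrm dQ=r\,\mathrm d\nu$. By (6.1), the regions $\mathcal C(\rho,\sigma)$ and $\mathcal C(P,Q)$ have the same support function, so they coincide. Then, (1.1) gives
$$2|\mathcal C(\rho,\sigma)|=\iint|r'-r|\,\mathrm d\nu(r)\,\mathrm d\nu(r'). \tag{6.2}$$

**26.** Given pencils $(A_k,B_k)$ and $(A_l,B_l)$ with measures $\nu_k$ and $\nu_l$, let $\nu_{kl}$ be the measure of the pencil
$$(A_k\otimes A_l,\ \ A_k\otimes B_l-B_k\otimes A_l). \tag{6.3}$$
Define
$$q_{kl}(u)=\iint|r'-r-u|\,\mathrm d\nu_k(r)\,\mathrm d\nu_l(r')-\int|r-u|\,\mathrm d\nu_{kl}(r).$$
When both pencils are $(\rho,\sigma)$, (6.1) and (6.2) show that
$$q_{kk}(0)=2|\mathcal C(\rho,\sigma)|-S(\rho\|\sigma). \tag{6.4}$$

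The measure $\nu_{kl}$ and the image of $\nu_k\times\nu_l$ under $r'-r$ have the same mass and first moment. Hence, the continuous function $q_{kl}$ has compact support. With the convention $\hat\nu(\xi)=\int e^{i\xi r}\,\mathrm d\nu(r)$, differentiating twice gives
$$\hat q_{kl}(\xi)=\frac2{\xi^2}\Big(\hat\nu_{kl}(\xi)-\overline{\hat\nu_k(\xi)}\,\hat\nu_l(\xi)\Big),\qquad\xi\ne0. \tag{6.5}$$

**27.** The following formula is proved in the Appendix. It is in the spirit of the integral formulas of [14,28].

**Lemma 5.** *Given a pencil, let $D=A^{-1}$ and $\Lambda=A^{-1/2}BA^{-1/2}$. For $\xi>0$,*
$$\hat\nu(\xi)=\int_0^\infty\operatorname{tr}\exp(i\xi\Lambda-tD)\,\mathrm dt. \tag{6.6}$$

For the pencil (6.3), these operators are $D_k\otimes D_l$ and $I\otimes\Lambda_l-\Lambda_k\otimes I$.

**28.** Consider the $2\times2$ pencils specified by
$$D_k=\begin{pmatrix}d_k(0)&0\\0&d_k(1)\end{pmatrix}>0,\qquad \Lambda_k=\begin{pmatrix}0&\eta\\ \eta&a_k\end{pmatrix},\qquad a_k\in\mathbb R,\quad\eta>0. \tag{6.7}$$
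For step functions $\omega,\omega'\colon[0,1]\to\{0,1\}$, define
$$J_{kl}(\omega,\omega')=\frac1{\int_0^1d_k(\omega)\,d_l(\omega')}-\frac1{\int_0^1d_k(\omega)\ \int_0^1d_l(\omega')}.$$
Let $\kappa_{kl}(s,s')$ be the mean of $J_{kl}$ when $\omega$ and $\omega'$ are the indicators of arcs of lengths $s$ and $s'$, placed independently and uniformly on the circle $\mathbb R/\mathbb Z$. This function is continuous on $[0,1]^2$, and does not depend on $a_k$, $a_l$ or $\eta$.

**Lemma 6.** *For the pencils (6.7), $\hat q_{kl}(0)=0$ and*
$$\lim_{\eta\downarrow0}\frac{\hat q_{kl}(1)}{2\eta^4}=\int_0^1\!\!\int_0^1e^{i(a_ls'-a_ks)}\,\kappa_{kl}(s,s')\,\mathrm ds\,\mathrm ds'. \tag{6.8}$$

*Proof.* Expand the exponential in (6.6) in its Duhamel series with respect to the off-diagonal part. The trace becomes an integral over step functions $\omega\colon[0,1]\to\{0,1\}$ with an even number $n(\omega)$ of jumps. The measure $\mathrm d\omega$ is counting measure on the initial value times Lebesgue measure on the ordered jump times. The paths with $n$ jumps have total mass $2/n!$, so all the series below converge absolutely. Writing $|\omega|=\int_0^1\omega$, and integrating over $t$, we obtain
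$$\hat\nu_k(\xi)=\int(i\xi\eta)^{n(\omega)}\,\frac{e^{i\xi a_k|\omega|}}{\int_0^1d_k(\omega)}\,\mathrm d\omega.$$
For the pencil (6.3), each jump occurs in one of the two factors. The same expansion then runs over pairs of paths with the product measure, and its denominator is $\int_0^1d_k(\omega)d_l(\omega')$. Hence, (6.5) becomes
$$\hat q_{kl}(\xi)=\frac2{\xi^2}\iint(i\xi\eta)^{n(\omega)+n(\omega')}\,e^{i\xi(a_l|\omega'|-a_k|\omega|)}\,J_{kl}(\omega,\omega')\,\mathrm d\omega\,\mathrm d\omega'.$$

The function $J_{kl}$ is bounded, and vanishes if either path is constant. Thus, only paths with at least two jumps each contribute. It follows that $\hat q_{kl}(\xi)=O(\xi^2)$ as $\xi\downarrow0$, which gives the first claim. At $\xi=1$, the term of order $\eta^4$ comes from paths with exactly two jumps each. Such paths are the indicators of the arcs $[\theta,\theta+s)$ of the circle, with $\mathrm d\omega=\mathrm d\theta\,\mathrm ds$. This gives (6.8). □

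**29.** *Proof of Theorem 5(b).* Suppose, to the contrary, that (6.4) is nonnegative for all positive definite states with $2\times2$ blocks. The quantity $q_{kk}(0)$ is unchanged by $B\mapsto B+cA$. It is multiplied by $\alpha\beta$ under $(A,B)\mapsto(\alpha A,\beta B)$, for $\alpha,\beta>0$. Therefore, it is nonnegative for every pencil with $2\times2$ blocks.

*(i) Direct sums.* Fix finitely many pencils of the form (6.7). Apply the assumption to the direct sum of the pencils $(w_kA_k,\ w_k(B_k-u_kA_k))$, where $w_k>0$, $u_k\in\mathbb R$, and repetitions are allowed. Since the trace norm is additive over direct sums,
$$\sum_{k,l}w_kw_l\,q_{kl}(u_l-u_k)\ge0.$$
By Riemann approximation, for all continuous functions $w_k\ge0$ and all $R>0$,
$$\sum_{k,l}\frac1R\int_0^R\!\!\int_0^Rw_k(u)\,w_l(v)\,q_{kl}(v-u)\,\mathrm du\,\mathrm dv\ge0.$$

*(ii) Removing the sign constraint.* Choose $w_k(u)=1+\operatorname{Re}(z_ke^{iu})$ with $|z_k|\le1$, and let $R\to\infty$. The limit is
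$$\sum_{k,l}\hat q_{kl}(0)+\tfrac12\operatorname{Re}\sum_{k,l}\bar z_kz_l\,\hat q_{kl}(1)\ge0.$$
The first sum vanishes by Lemma 6. By homogeneity, the restriction $|z_k|\le1$ can then be dropped. Dividing by $\eta^4$ and letting $\eta\downarrow0$, we obtain
$$\operatorname{Re}\sum_{k,l}\bar z_kz_l\int_0^1\!\!\int_0^1e^{i(a_ls'-a_ks)}\,\kappa_{kl}(s,s')\,\mathrm ds\,\mathrm ds'\ge0. \tag{6.9}$$

*(iii) A violation.* Fix a small $\epsilon>0$. Use the indices $k=(j,\pm)$, with integers $|j|<N$, and choose
$$d_k(x)=1\pm\epsilon\big(x-\tfrac13\big),\qquad a_k=2\pi j,\qquad z_k=\pm\Big(1-\frac{|j|}N\Big)e^{-2\pi ij/3}.$$
Up to sign, the sums over $j$ in (6.9) are Fejér kernels centered at $\frac13$. Since $\kappa_{kl}$ depends only on the two signs, letting $N\to\infty$ gives
$$(\kappa_{++}+\kappa_{--}-\kappa_{+-}-\kappa_{-+})\big(\tfrac13,\tfrac13\big)\ge0. \tag{6.10}$$

For an arc of length $\frac13$, we have $\int_0^1d_k(\omega)=1$. For two such arcs,
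$$\int_0^1d_k(\omega)\,d_l(\omega')=1\pm\epsilon^2X,$$
where the sign is the product of the signs of $k$ and $l$, and $X$ is the length of the overlap minus $\frac19$. The overlap is distributed as $(\frac13-|\Theta|)^+$, with $\Theta$ uniform on $[-\frac12,\frac12]$. Its first three moments are $\frac19$, $\frac2{81}$ and $\frac1{162}$. Hence, $\mathbb E[X]=0$ and $\mathbb E[X^3]=\frac1{1458}$. The left side of (6.10) is therefore
$$2\,\mathbb E\left[\frac1{1+\epsilon^2X}-\frac1{1-\epsilon^2X}\right]=-\frac{4\epsilon^6}{1458}+O(\epsilon^{10}).$$
This is negative for small $\epsilon$, a contradiction. □

## 7. Conclusions

For probability measures, the NP-divergence detects sufficiency because it measures the area of the Neyman-Pearson region. For quantum states, it can lie on either side of twice that area. Nevertheless, in finite dimensions it still detects sufficiency. A channel is reversible on a pair of states exactly when applying it to both systems does not make their order harder to guess.

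The reason is algebraic. An operator system leaves the positive and negative spectral subspaces of $\rho\otimes\sigma-\sigma\otimes\rho$ uncoupled exactly when it commutes with the minimal sufficient algebra. Among the two-action problems of Item 23, only those whose trace norm is a nonzero multiple of the NP-divergence detect sufficiency.

Finite dimensionality is used in the proofs of Lemmas 3 and 4, through eigenvectors and minimal submodules. We have not shown that Theorem 3 holds in infinite dimensions, or that the constants in Item 22 can be made independent of the dimension. The proof of Theorem 5(b) establishes existence without giving the smallest dimension of an example.

## A. Appendix: Proof of Lemma 5

The identity $\pi|x|=\int_0^\infty\log(1+x^2/t^2)\,\mathrm dt$ gives
$$\|B-uA\|_1=\frac1\pi\int_0^\infty\phi_t(u)\,\mathrm dt,\qquad\phi_t(u)=\log\det\Big(I+\frac{(B-uA)^2}{t^2}\Big)\ge0. \tag{A.1}$$
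Let $\lambda_j(t)$ be the eigenvalues of $\Lambda+itD$, counted with multiplicity. Their imaginary parts are at least $t$ times the smallest eigenvalue of $D$. Since
$$B-uA+itI=A^{1/2}(\Lambda+itD-uI)A^{1/2},$$
the function $\phi_t(u)$ differs from $\sum_j\log|u-\lambda_j(t)|^2$ by a term that does not depend on $u$. Therefore,
$$\phi_t''(u)=-\sum_j\left(\frac1{(u-\lambda_j(t))^2}+\frac1{(u-\overline{\lambda_j(t)})^2}\right).$$
For $\xi>0$, the residue theorem yields
$$\int e^{i\xi u}\phi_t''(u)\,\mathrm du=2\pi\xi\sum_je^{i\xi\lambda_j(t)}=2\pi\xi\operatorname{tr}\exp(i\xi\Lambda-\xi tD). \tag{A.2}$$

Let $\chi$ be smooth with compact support in $(0,\infty)$. Then, $\psi(u)=\int\chi(\xi)e^{i\xi u}\,\mathrm d\xi$ is a Schwartz function, and
$$2\int\chi(\xi)\,\hat\nu(\xi)\,\mathrm d\xi=\int\psi''(u)\,\|B-uA\|_1\,\mathrm du \tag{A.3}$$
$$=\frac1\pi\int_0^\infty\!\!\int\psi(u)\,\phi_t''(u)\,\mathrm du\,\mathrm dt \tag{A.4}$$
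$$=2\int\chi(\xi)\int_0^\infty\operatorname{tr}\exp(i\xi\Lambda-tD)\,\mathrm dt\,\mathrm d\xi, \tag{A.5}$$
where

- (A.3) $\Longleftarrow$ (6.1).
- (A.4) $\Longleftarrow$ (A.1), Fubini's theorem and integration by parts. Fubini's theorem applies because $\phi_t\ge0$ and $\|B-uA\|_1$ grows linearly.
- (A.5) $\Longleftarrow$ (A.2), the exponential decay of its right side in $t$, and the substitution $t\mapsto t/\xi$.

Both sides of (6.6) are continuous in $\xi$, and $\chi$ is arbitrary. The lemma follows. □

## References

1. R. A. Fisher, On the mathematical foundations of theoretical statistics, *Philos. Trans. Roy. Soc. London Ser. A*, **222** (1922), 309–368.
2. J. Neyman, E. S. Pearson, On the problem of the most efficient tests of statistical hypotheses, *Philos. Trans. Roy. Soc. London Ser. A*, **231** (1933), 289–337.
3. J. Pfanzagl, A characterization of sufficiency by power functions, *Metrika*, **21** (1974), 197–199.
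4. S. Verdú, Relative information spectra with applications to statistical inference, *AIMS Mathematics*, **9** (2024), 35038–35090.
5. E. Torgersen, *Comparison of statistical experiments*, Cambridge University Press, 1991.
6. M. D. Reid, R. C. Williamson, Information, divergence and risk for binary experiments, *J. Mach. Learn. Res.*, **12** (2011), 731–817.
7. L. Chen, H. Esfandiari, G. Fu, V. S. Mirrokni, Q. Yu, Feature cross search via submodular optimization, arXiv:2107.02139, 2021.
8. D. Petz, Sufficient subalgebras and the relative entropy of states of a von Neumann algebra, *Commun. Math. Phys.*, **105** (1986), 123–131.
9. D. Petz, Sufficiency of channels over von Neumann algebras, *Quart. J. Math.*, **39** (1988), 97–108.
10. F. Hiai, M. Mosonyi, D. Petz, C. Bény, Quantum $f$-divergences and error correction, *Rev. Math. Phys.*, **23** (2011), 691–747.
11. F. Hiai, M. Mosonyi, Different quantum $f$-divergences and the reversibility of quantum operations, *Rev. Math. Phys.*, **29** (2017), 1750023.
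12. A. Jenčová, Quantum hypothesis testing and sufficient subalgebras, *Lett. Math. Phys.*, **93** (2010), 15–27.
13. A. Jenčová, Reversibility conditions for quantum operations, *Rev. Math. Phys.*, **24** (2012), 1250016.
14. P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, *Quantum*, **7** (2023), 1102.
15. A. Jenčová, Recoverability of quantum channels via hypothesis testing, *Lett. Math. Phys.*, **114** (2024), 31. arXiv:2303.11707.
16. L. van Luijk, H. Wilming, Sufficiency and Petz recovery for positive maps, arXiv:2604.08380, 2026.
17. F. Hiai, M. Mosonyi, M. Tomamichel, Hockey stick $f$-divergences, arXiv:2607.08760, 2026.
18. R. Duan, S. Severini, A. Winter, Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number, *IEEE Trans. Inform. Theory*, **59** (2013), 1164–1174.
19. A. Jenčová, D. Petz, Sufficiency in quantum statistical inference, *Commun. Math. Phys.*, **263** (2006), 259–276.
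20. M. Koashi, N. Imoto, Operations that do not disturb partially known quantum states, *Phys. Rev. A*, **66** (2002), 022318.
21. F. Buscemi, G. Gour, Quantum relative Lorenz curves, *Phys. Rev. A*, **95** (2017), 012110.
22. C. W. Helstrom, *Quantum detection and estimation theory*, Academic Press, 1976.
23. K. M. R. Audenaert et al., Discriminating states: The quantum Chernoff bound, *Phys. Rev. Lett.*, **98** (2007), 160501.
24. M. Nussbaum, A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Stat.*, **37** (2009), 1040–1057.
25. C. Bény, A. Kempf, D. W. Kribs, Generalization of quantum error correction via the Heisenberg picture, *Phys. Rev. Lett.*, **98** (2007), 100502.
26. J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry*, Springer, 1998.
27. P.-C. Liu, C. Hirche, H.-C. Cheng, Layer cake representations for quantum divergences, arXiv:2507.07065, 2025.
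28. O. Heinävaara, Tracial joint spectral measures, *Invent. Math.*, **239** (2025), 505–526.
29. L. Schmitt, Relative entropy representations via tracial joint spectral measures, arXiv:2609.12547, 2026.
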